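\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\msb}{\mathsf{B}}

\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Markovian Projection Is Injective\\ for Generic Langevin References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Markovian Fitting (IMF) solves the Schr\"odinger Bridge problem by repeatedly replacing a mixture of Langevin bridges with its Markovian projection. This step compresses a coupling, which is a measure in $2d$ variables, into a drift, which is a function of $d+1$ variables. For Brownian bridges in dimension $d\ge2$, different couplings can give the same drift. We ask whether this loss is inherent in the projection or is caused by the reference potential, and we show that it is exceptional. After an explicit and arbitrarily small bump is added to any smooth potential with bounded Hessian, the forward and backward drifts at a single time, on any small ball inside the bump, determine every sub-Gaussian coupling. The same holds for a Baire-generic smooth bump. For Ornstein--Uhlenbeck references, the projection is injective exactly when the frequencies are non-resonant. It follows that IMF can land on the Schr\"odinger Bridge in one step for a resonant reference, whereas for a generic reference it never does so in finitely many steps from another coupling of finite relative entropy.
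\end{abstract}

\section{Introduction}

Flow and bridge matching models are built from a coupling $\pi$ of two distributions $\mu$ and $\nu$ on $\R^d$. One joins the two endpoints by a bridge of a reference diffusion, and then learns a Markov diffusion with the same one-time marginals as this mixture of bridges. This diffusion is the Markovian projection \cite{Gyo86}, and we denote its law by $\PP^\pi$. Feeding its endpoints back into the construction gives the Iterative Markovian Fitting (IMF) algorithm \cite{SDCD23,Pel23} for the Schr\"odinger Bridge (SB) problem.

Gentiloni Silveri, Conforti and Durmus \cite{GCD25} study IMF when the reference is a Langevin diffusion with a general potential $U$. Their main tool compares the projections of two different couplings: under suitable hypotheses, it bounds $\KL(\PP^\pi|\PP^{\hat\pi})$ by a small multiple of $\KL(\pi|\hat\pi)$. We look at the same comparison from below.

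\begin{center}
\emph{For which potentials $U$ can two different couplings have the same Markovian projection?}
\end{center}

A count of variables suggests that this happens for every $U$ once $d\ge2$, and it does happen for $U\equiv0$. We show that the count is misleading. Theorem~\ref{thm:bump} gives an explicit, compactly supported function $h$ such that the projection is injective for $U=U_0+\varepsilon h$, for every smooth $U_0$ with bounded Hessian and every $\varepsilon\ne0$. In fact, the two drifts of the projection, observed at one time and on one small ball, already determine the whole coupling. Theorem~\ref{thm:generic} shows that a generic smooth bump has the same effect. Both results hold for every time horizon, and they require nothing of the couplings except sub-Gaussian tails.

The proof starts from a function $k(x,y)$ on $\R^{2d}$ that encodes the coupling. The projection sees only the value and the gradient of $k$ on the diagonal $x=y$. We show that a jump in a high derivative of $U$ across a hyperplane creates a jump in these visible data, whose size is a higher derivative of $k$ transverse to the diagonal. A dense family of hyperplanes reveals all such derivatives, and unique continuation then determines $k$.

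\paragraph{Outline of the Paper.}
Section~\ref{sec:background} recalls the Markovian projection and IMF. Section~\ref{sec:main} states the results and compares them with earlier work. All proofs are in the appendices.

\paragraph{Notation.}
We write $\Pi(\mu,\nu)$ for the set of couplings, $\KL$ for the relative entropy and $\mathcal W_2$ for the quadratic Wasserstein distance. Balls are open and non-empty. The letters $a$ and $b$ denote the initial and final points of a path, and $\pi^\top$ is the image of $\pi$ under $(a,b)\mapsto(b,a)$. A finite signed measure $\sigma$ is \emph{sub-Gaussian} if $\int e^{c|x|^2}|\sigma|(\rmd x)<\infty$ for some $c>0$. A function is \emph{smooth at $z$} if, for every $M$, it is $C^M$ in some neighbourhood of $z$. It is \emph{flat at $z$} if it is $O(|x-z|^M)$ for every $M$. Constants denoted by $C$ may change from line to line.

\section{Markovian Projection and Iterative Markovian Fitting}\label{sec:background}

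\paragraph{Reference process.}
The reference measure $\mathrm R^U$ is the law on $[0,T]$ of
\[
\rmd X_t=-\nabla U(X_t)\,\rmd t+\sqrt2\,\rmd B_t,
\]
started from the possibly infinite measure $e^{-U(x)}\rmd x$. The following assumption is in force throughout.

\begin{assumption}\label{H1}
The potential $U$ is $C^4$ and its Hessian is bounded.
\end{assumption}

Set $V=|\nabla U|^2/4-\Delta U/2$ and $H=-\Delta+V$, and let $q_s(x,y)$ be the kernel of $e^{-sH}$. It is positive and symmetric, and the transition density of the reference is $e^{U(x)/2}q_s(x,y)e^{-U(y)/2}$.

\paragraph{Markovian projection.}
Let $\pi$ be a sub-Gaussian probability measure on $\R^{2d}$. Its stochastic interpolant $(Y_t)_{t\in[0,T]}$ is obtained by drawing $(Y_0,Y_T)\sim\pi$ and joining the two points by a bridge of $\mathrm R^U$. For $0<t<T$, the density of $Y_t$ is
\begin{equation}\label{eq:p}
p^\pi_t(z)=\int\frac{q_t(a,z)\,q_{T-t}(z,b)}{q_T(a,b)}\,\pi(\rmd a,\rmd b).
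\end{equation}
The forward and backward mimicking drifts, both indexed here by forward time, are
\begin{equation}\label{eq:drifts}
f^\pi_t(z)=2\,\E[\nabla_z\log q_{T-t}(z,Y_T)\mid Y_t=z],\qquad
g^\pi_t(z)=2\,\E[\nabla_z\log q_t(Y_0,z)\mid Y_t=z].
\end{equation}
These are the two fields that Diffusion Schr\"odinger Bridge Matching \cite{SDCD23} learns by regression. They satisfy $f^\pi_t+g^\pi_t=2\nabla\log p^\pi_t$. The Markovian projection $\PP^\pi$ is the law of the solution of
\[
\rmd X_t=f^\pi_t(X_t)\,\rmd t+\sqrt2\,\rmd B_t
\]
that has the same one-time marginals as $Y$. It exists and is unique (Lemma~\ref{lem:wellposed}), and it determines $p^\pi$, $f^\pi$ and $g^\pi$.

\begin{definition}
The potential $U$ is \emph{lossless} if, for every $T>0$, the map $\pi\mapsto\PP^\pi$ is injective on sub-Gaussian probability measures.
\end{definition}

\paragraph{Iterative Markovian Fitting.}
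For the statements about IMF we fix the marginals.

\begin{assumption}\label{H2}
The laws $\mu$ and $\nu$ are sub-Gaussian, and $\KL(\pi|\mathrm R^U_{0,T})<\infty$ for some $\pi\in\Pi(\mu,\nu)$.
\end{assumption}

The strongly and weakly log-concave marginals of \cite{GCD25} are sub-Gaussian. Under \textbf{H}\ref{H2}, the entropy $\KL(\cdot|\mathrm R^U_{0,T})$ has a unique minimizer $\pi^\star$ on $\Pi(\mu,\nu)$, whose density has the form $F(a)G(b)q_T(a,b)$ \cite[Theorem 2.1]{Nut22}. Its interpolant is therefore Markov, with law $\PP^\star=\PP^{\pi^\star}$. Starting from $\pi^{(0)}\in\Pi(\mu,\nu)$, IMF defines $\pi^{(n+1)}$ as the law of $(X_0,X_T)$ under $\PP^{\pi^{(n)}}$.

\section{Main Results}\label{sec:main}

\subsection{Generic Setting}

Let $d\ge2$. Fix a ball $\msb\subset\R^d$, a function $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $\msb$, and an integer $r\ge4$. Choose a dense sequence $(z_j,\theta_j)_{j\ge1}$ in $\msb\times\mathbb S^{d-1}$ such that the hyperplanes
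\[
\Sigma_j=\{x:\langle\theta_j,x-z_j\rangle=0\}
\]
are distinct. Independent uniform samples have these properties almost surely. Define
\begin{equation}\label{eq:bump}
h(x)=\chi(x)\sum_{j\ge1}\frac{\langle\theta_j,x-z_j\rangle_+^{\,r+j}}{(r+j)!}.
\end{equation}
This is a compactly supported function of class $C^r$.

\begin{theorem}\label{thm:bump}
Let $d\ge2$, let $U_0\in C^\infty(\R^d)$ satisfy \textbf{H}\ref{H1}, and let $U=U_0+\varepsilon h$ with $\varepsilon\neq0$. Let $0<t<T$, let $\msb'\subset\msb$ be a ball, and let $\pi,\hat\pi$ be sub-Gaussian probability measures on $\R^{2d}$.
\begin{enumerate}[label=(\roman*)]
\item If $f^\pi_t=f^{\hat\pi}_t$ and $g^\pi_t=g^{\hat\pi}_t$ on $\msb'$, then $\pi=\hat\pi$. In particular, $U$ is lossless.
\item If $p^\pi_{T/2}=p^{\hat\pi}_{T/2}$ on $\msb'$, then $\pi+\pi^\top=\hat\pi+\hat\pi^\top$.
\end{enumerate}
\end{theorem}

\begin{remark}
The couplings may be singular, and their marginals need not be known. The same $h$ works for every $U_0$, including $U_0\equiv0$. The bump changes the reference very little: by the Feynman--Kac formula, $\log(\rmd\mathrm R^U/\rmd\mathrm R^{U_0})$ is uniformly $O(\varepsilon)$ as $\varepsilon\to0$.
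\end{remark}

\begin{remark}
Both drifts are needed in (i). If $\pi$ has density $F(a)G(b)q_T(a,b)$, then $f^\pi$ does not depend on $F$ and $g^\pi$ does not depend on $G$. The conclusion of (ii) is optimal, since $p^\pi_{T/2}$ depends only on $\pi+\pi^\top$.
\end{remark}

The proof uses the singularities of $h$, but the phenomenon also occurs for smooth potentials, where it is typical. Let $\mathcal X$ be the Fr\'echet space of $C^\infty$ functions on $\R^d$ that vanish outside $\msb$.

\begin{theorem}\label{thm:generic}
Let $d\ge2$ and let $U_0\in C^\infty(\R^d)$ satisfy \textbf{H}\ref{H1}. For every $w$ in a dense $G_\delta$ subset of $\mathcal X$, the potential $U=U_0+w$ satisfies (i) and (ii) of Theorem~\ref{thm:bump}, simultaneously for all $T$, $t$, $\msb'$, $\pi$ and $\hat\pi$.
\end{theorem}

\subsection{Quadratic and One-Dimensional Settings}

The references used in practice are quadratic, and they can be classified completely. We call $\omega_1,\dots,\omega_d\ge0$ \emph{non-resonant} if at most one of them is zero and the non-zero ones are linearly independent over $\mathbb Q$.

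\begin{proposition}\label{prop:quadratic}
Let $U(x)=\frac12\sum_i\omega_ix_i^2$ and $T>0$.
\begin{enumerate}[label=(\roman*)]
\item If the $\omega_i$ are non-resonant, then the densities $(p^\pi_t)_{t\in I}$, for any open interval $I\subset(0,T)$, determine a sub-Gaussian $\pi$. In particular, $U$ is lossless.
\item Otherwise, let $\pi\in\Pi(\mu,\nu)$ be sub-Gaussian, with a density bounded away from zero on some ball. Then $\PP^{\hat\pi}=\PP^\pi$ for all $\hat\pi$ in an infinite-dimensional convex subset of $\Pi(\mu,\nu)$ on which $\KL(\hat\pi|\pi)<\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:onetime}
For $d\ge2$, Brownian motion and the isotropic Ornstein--Uhlenbeck process are resonant. Even in the non-resonant case, the drifts at a single time do not determine the coupling (see the end of the proof). Thus no quadratic potential satisfies the conclusion of Theorem~\ref{thm:bump}(i).
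\end{remark}

On the line, no genericity is needed.

\begin{proposition}\label{prop:line}
Let $d=1$ and let $U$ be smooth, with bounded derivatives of every order at least two. Then the densities $(p^\pi_t)_{t\in I}$, for any open interval $I\subset(0,T)$, determine a sub-Gaussian $\pi$. In particular, $U$ is lossless.
\end{proposition}

\subsection{Consequences for Iterative Markovian Fitting}

\begin{theorem}\label{thm:imf}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}.
\begin{enumerate}[label=(\roman*)]
\item If $U$ is lossless, then for every $\rho>0$ there is $c>0$ such that, for all $\pi,\hat\pi\in\Pi(\mu,\nu)$,
\[
\mathcal W_2(\pi,\hat\pi)\ge\rho\quad\Longrightarrow\quad\KL(\PP^\pi|\PP^{\hat\pi})\ge c.
\]
\item If $U$ is lossless and $0<\KL(\pi^{(0)}|\pi^\star)<\infty$, then $\pi^{(n)}\ne\pi^\star$ for all $n$.
\item If $U$ is quadratic and resonant, and $\mu,\nu$ have positive continuous densities, then $\pi^{(1)}=\pi^\star$ for an infinite-dimensional convex set of initial couplings with $\KL(\pi^{(0)}|\pi^\star)<\infty$.
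\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is a qualitative converse to the contraction estimate of \cite{GCD25}. Part (ii) needs more than injectivity, because an IMF step keeps only the endpoints of $\PP^\pi$. The additional fact is that $\PP^\pi$ can have the endpoint law $\pi^\star$ only if it equals $\PP^\star$.
\end{remark}

\subsection{Related Literature and Our Contribution}

Convergence of IMF was proved in \cite{SDCD23,Pel23}. Rates are given in \cite{SK25} for finite state spaces and in \cite{GCD25} for Langevin references. These are upper bounds on the error, and they do not decide whether it can vanish. De Bortoli et al.\ \cite{DLCTN23} show that the endpoint law of $\PP^\pi$ equals $\pi$ only when $\pi=\pi^\star$. Our results show that the coupling, although it is not preserved, is generically still determined by $\PP^\pi$.

The closest work is the recent preprint \cite{FM27}, which asks when flow matching identifies the coupling. It finds non-uniqueness for continuous endpoint laws, and uniqueness from the marginal path when one endpoint is discrete. After a Gaussian deconvolution, the case $U\equiv0$ of Propositions~\ref{prop:quadratic} and~\ref{prop:line} concerns the linear interpolant of flow matching, and we claim no novelty for that case. Here we vary the reference instead of restricting the data to be discrete.

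The two propositions adapt known ideas from tomography. Proposition~\ref{prop:quadratic} rests on the algebraic form of the Cram\'er--Wold theorem \cite{CFR07}, as does the theory of ensemble observability \cite{ZWEA16}. Incommensurable frequencies play the same role in quantum state reconstruction \cite{MM06}, and for $U\equiv0$ the invisible perturbations are generated by the ultrahyperbolic operator of John \cite{Joh38}. The recursion behind Proposition~\ref{prop:line} is an imaginary-time version of the one in \cite{Joh98}; see also \cite{LR96}.

Our main contribution is Theorems~\ref{thm:bump} and~\ref{thm:generic}. To our knowledge, they are the first injectivity results for non-Gaussian bridges in dimension $d\ge2$, and the first to identify a general coupling from local data at one time. The key step is the jump relation of Lemma~\ref{lem:jump}. The principle that a singular coefficient prevents invisibility, tested on the leading Taylor polynomial of a solution, is familiar from corner scattering \cite{BPS14}. The elliptic extension used in Lemma~\ref{lem:uc} comes from \cite{LO74,Lin90}.

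\section{Conclusion}

Whether the Markovian projection forgets the coupling depends on the reference potential. In dimension $d\ge2$ it does so for the Brownian and isotropic Ornstein--Uhlenbeck references, but an arbitrarily small local perturbation of the potential removes the loss entirely. Our results concern exact identifiability. The proof reads derivatives of every order, so it gives neither an explicit stability estimate nor a practical reconstruction method. We also leave open whether a real-analytic potential can satisfy Theorem~\ref{thm:bump}(i), and whether the full IMF step $\pi^{(0)}\mapsto\pi^{(1)}$ is generically injective.

\appendix

\section{Additional Notation and Classical Tools}

Fix $0<t<T$. For a sub-Gaussian signed measure $\sigma$ on $\R^{2d}$ and $-t<\tau<T-t$, set
\begin{equation}\label{eq:k}
k_\sigma(\tau,x,y)=\int\frac{q_{t+\tau}(a,x)\,q_{T-t-\tau}(y,b)}{q_T(a,b)}\,\sigma(\rmd a,\rmd b),
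\qquad k_\sigma(x,y)=k_\sigma(0,x,y).
\end{equation}
Appendix~\ref{app:technical} justifies this definition and differentiation under the integral. We have
\begin{equation}\label{eq:pde}
Pk_\sigma+(V(x)-V(y))\,k_\sigma=0,\qquad P:=\partial_\tau-\Delta_x+\Delta_y,
\end{equation}
and, by \eqref{eq:p} and \eqref{eq:drifts},
\begin{equation}\label{eq:data}
p^\pi_t(z)=k_\pi(z,z),\qquad (p^\pi_tf^\pi_t)(z)=2\nabla_yk_\pi(z,z),\qquad (p^\pi_tg^\pi_t)(z)=2\nabla_xk_\pi(z,z).
\end{equation}

A function $k(x,y)$ \emph{vanishes to order $n$ over} an open set $\Omega$ if all its derivatives of order less than $n$ vanish at $(z,z)$ for every $z\in\Omega$. Suppose that $k$ is also $C^n$. Differentiating these identities along the diagonal shows that its Taylor polynomial of degree $n$ at $(z,z)$ is $Q_z(x-y)$, where
\begin{equation}\label{eq:Q}
Q_z(v)=\frac1{n!}\langle v,\nabla_x\rangle^nk(z,z).
\end{equation}
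Hence $k$ vanishes to order $n+1$ over $\Omega$ if and only if $Q_z=0$ for all $z\in\Omega$.

We use three classical facts. In the first two, $u$ solves $\partial_su=\Delta u-Vu$ on $(0,\infty)\times\R^d$.
\begin{itemize}
\item \emph{Harnack inequality} \cite{AS67}. Let $K_1,K_2$ be compact sets, with all times in $K_1$ smaller than all times in $K_2$. Then $\sup_{K_1}u\le C\inf_{K_2}u$ for all positive $u$.
\item \emph{Interior Schauder estimates.} Where $V$ is $C^M$, $M\ge1$, the derivatives $\partial_s^j\partial_x^\alpha u$ with $|\alpha|\le M+1$ are continuous. On a compact cylinder they are bounded by $C\sup|u|$, with the supremum taken over a slightly larger cylinder.
\item \emph{Strong unique continuation} \cite{Aro57}. If $w\in H^2_{\rm loc}(\R^N)$ solves $\Delta w=Vw$, with $V$ locally bounded, and $w$ is flat at one point, then $w=0$.
\end{itemize}

\section{Technical Estimates}\label{app:technical}

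Under \textbf{H}\ref{H1} we have $-C\le V\le C(1+|x|^2)$. The Feynman--Kac formula reads
\begin{equation}\label{eq:fk}
q_s(a,b)=(4\pi s)^{-d/2}e^{-|a-b|^2/4s}\;\E\Big[e^{-\int_0^sV(\omega_u)\,\rmd u}\Big],
\end{equation}
where $\omega$ is a bridge of $\sqrt2B$ from $a$ to $b$. With Jensen's inequality it gives, locally uniformly in $s>0$,
\begin{equation}\label{eq:twosided}
e^{-C(1+|a|^2+|b|^2)}\le q_s(a,b)\le C.
\end{equation}
For the same reason,
\begin{equation}\label{eq:bridge}
\frac{\rmd(\text{bridge of }\mathrm R^U\text{ from }a\text{ to }b)}{\rmd(\text{bridge of }\sqrt2B\text{ from }a\text{ to }b)}\le e^{C(1+|a|^2+|b|^2)}.
\end{equation}
The kernel $q_s(a,x)$ extends holomorphically to $\operatorname{Re}s>0$ by the formula $\langle e^{-(s-2s_0)H}q_{s_0}(a,\cdot),q_{s_0}(x,\cdot)\rangle_{L^2}$, with $s_0>0$ small. Since $\|q_{s_0}(a,\cdot)\|_{L^2}^2=q_{2s_0}(a,a)$, the extension is bounded on compact sets of values of $s$, uniformly in $a$ and $x$.

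\begin{lemma}\label{lem:harnack}
Let $t>0$ and $\eta\in(0,1)$. There is $\delta>0$ such that, for every $R$, there is $C$ with
\[
|q_s(a,x)|\le C\,q_{s'}(a,x')^{1-\eta}
\]
for all $a\in\R^d$, all $|x|,|x'|\le R$, and all $s\in\mathbb C$ and $s'\in\R$ within distance $\delta$ of $t$.
\end{lemma}

\begin{proof}
Consider the disc $\{|\zeta|<t/4\}$ slit along $[-t/4,0]$. The harmonic measure of the slit tends to $1$ as $\zeta\to0$. Choose $\delta<t/12$ so that it is at least $1-\eta$ for $|\zeta|\le3\delta$. The function $\zeta\mapsto q_{t-2\delta+\zeta}(a,x)$ is holomorphic on the disc, and it is bounded by a constant $M$ independent of $a$ and $x$. On the slit, the Harnack inequality bounds it by $\min\{M,Cq_{s'}(a,x')\}$. The two-constants theorem then bounds it by $M^\eta(Cq_{s'}(a,x'))^{1-\eta}$ for $|\zeta|\le3\delta$.
\end{proof}

\begin{lemma}\label{lem:domination}
Let $0<t<T$ and $c>0$. There are $\eta\in(0,1)$ and $\delta>0$ such that, for every $R$,
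\[
\frac{\big(q_s(a,x)\,q_{s'}(y,b)\big)^{1-\eta}}{q_S(a,b)}\le C_R\,e^{c(|a|^2+|b|^2)}
\]
whenever $|x|,|y|\le R$ and the real numbers $s,s',S$ are within $\delta$ of $t,T-t,T$ respectively. The same bound holds with the exponent $1$ in place of $1-\eta$.
\end{lemma}

\begin{proof}
Write $S=s_1+s_2$, with $s_1$ and $s_2$ within $\delta$ of $t$ and $T-t$. Lemma~\ref{lem:harnack} and the semigroup property give
\[
q_s(a,x)\,q_{s'}(y,b)\le C\Big(\inf_{|z|\le1}q_{s_1}(a,z)\,q_{s_2}(z,b)\Big)^{1-\eta}\le C\,q_S(a,b)^{1-\eta}.
\]
The quotient in the statement is therefore at most $Cq_S(a,b)^{-2\eta}$. Take $\eta$ small and use \eqref{eq:twosided}. The last assertion follows because $q$ is bounded.
\end{proof}

By Lemma~\ref{lem:domination} and the Schauder estimates, \eqref{eq:k} converges and can be differentiated under the integral. In particular, $k_\sigma$ is $C^2$, and it is $C^M$ on $\Omega\times\Omega$ whenever $V$ is $C^M$ on $\Omega$. By \eqref{eq:data}, $p^\pi$ is positive and $p^\pi,f^\pi,g^\pi$ are $C^1$ on $(0,T)\times\R^d$.

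\begin{lemma}\label{lem:wellposed}
For every sub-Gaussian probability measure $\pi$, the law $\PP^\pi$ exists and is unique.
\end{lemma}

\begin{proof}
Put $\Lambda=1+|a|^2+|b|^2$. By \eqref{eq:bridge}, the bridge of $\mathrm R^U$ has entropy at most $C\Lambda$ relative to the Brownian bridge. By Girsanov's theorem, its drift $2\nabla\log q_{T-t}(Y_t,b)$ differs from $(b-Y_t)/(T-t)$ by a process whose expected squared $L^2([0,T])$ norm is at most $C\Lambda$. The variational formula for entropy, applied to $|b-Y_t|/\sqrt{T-t}$, gives $\E|b-Y_t|\le C\Lambda\sqrt{T-t}$.

Thus $Y$ is an It\^o process with integrable drift. By the mimicking theorem \cite[Corollary 3.7]{BS13}, the equation whose drift is the conditional expectation $f^\pi$ has a weak solution with the marginals of $Y$. Since $f^\pi$ is locally Lipschitz, the law of such a solution on $[\delta,T-\delta]$ is determined by $p^\pi_\delta$. Letting $\delta\to0$ gives uniqueness.
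\end{proof}

\section{Proof of the Main Results}

\subsection{Unique Continuation}

\begin{lemma}\label{lem:uc}
Suppose that $V$ is smooth at $z$. Let $\lambda$ be a signed Radon measure on $\R^d$ with $\int q_t(a,0)^{1-\eta}|\lambda|(\rmd a)<\infty$ for some $\eta\in(0,1)$. If $x\mapsto\int q_t(a,x)\lambda(\rmd a)$ is flat at $z$, then $\lambda=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:harnack}, $u(s,x)=\int q_s(a,x)\lambda(\rmd a)$ is holomorphic in $|s-t|<\delta$ and bounded there, locally uniformly in $x$. The functions $u_j=\partial_s^ju(t,\cdot)$ satisfy
\[
u_{j+1}=(\Delta-V)u_j,\qquad \sup_{|x|\le R}|u_j(x)|\le C_R\,j!\,\delta^{-j}.
\]
Each $u_j$ is smooth at $z$, and by induction each is flat at $z$. The series
\[
w(x,\zeta)=\sum_{j\ge0}\frac{(-1)^j\zeta^{2j}}{(2j)!}\,u_j(x)
\]
converges locally uniformly on $\R^{d+1}$ and is flat at $(z,0)$. It solves $(\partial_\zeta^2+\Delta-V)w=0$ in distributions, so it belongs to $H^2_{\rm loc}$. Strong unique continuation gives $w=0$. Hence $u(s,\cdot)=0$ for $s$ near $t$.

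By the Harnack inequality, the integrability hypothesis also holds with any $s_0\in(0,t)$ in place of $t$. Thus $u(\cdot,x)$ is real-analytic on $(0,t]$, and so it vanishes there. For $\varphi\in C_c(\R^d)$ we obtain $\int e^{-sH}\varphi\,\rmd\lambda=0$. Uniformly in $s\le t/2$ we have $|\varphi|\le Cq_{t-s}(\cdot,0)$, and therefore $|e^{-sH}\varphi|\le Cq_t(\cdot,0)$. Dominated convergence as $s\to0$ gives $\int\varphi\,\rmd\lambda=0$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\sigma$ be sub-Gaussian and let $\mathsf G$ be a dense subset of a ball. Suppose that, for every $z\in\mathsf G$, $V$ is smooth at $z$ and $k_\sigma(\cdot,z)$ is flat at $z$. Then $\sigma=0$.
\end{lemma}

\begin{proof}
For $z\in\mathsf G$, let $\lambda_z$ be the first marginal of $q_{T-t}(z,b)\,\sigma/q_T$. Then $k_\sigma(x,z)=\int q_t(a,x)\lambda_z(\rmd a)$. By Lemma~\ref{lem:domination} we may apply Lemma~\ref{lem:uc}, which gives $\lambda_z=0$.

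Now fix $\varphi\in C_c(\R^d)$ and let $\lambda^\varphi$ be the second marginal of $\varphi(a)\,\sigma/q_T$. Since $|\varphi|\le Cq_t(\cdot,0)$, this measure satisfies the integrability hypothesis of Lemma~\ref{lem:uc} at time $T-t$. The continuous function $y\mapsto\int q_{T-t}(y,b)\lambda^\varphi(\rmd b)$ equals $\int\varphi\,\rmd\lambda_y=0$ on $\mathsf G$, so it vanishes on the ball. Hence $\lambda^\varphi=0$. As $\varphi$ is arbitrary, $\sigma=0$.
\end{proof}

\subsection{The Jump Relation}

In this subsection we write $x=(x_1,x')$ and assume that, near the origin,
\begin{equation}\label{eq:jumpV}
V=V^-+\mathbf 1_{\{x_1>0\}}W,\qquad W(x)=x_1^m\big(\kappa+O(|x|)\big),
\end{equation}
where $V^-$ and $W$ are smooth at $0$, $m\ge1$ and $\kappa\ne0$. We set $V^+=V^-+W$.

\begin{lemma}\label{lem:piecewise}
For every $M$, there is a neighbourhood of the origin in which $k_\sigma(\tau,x,y)$ is $C^M$ up to the boundary on each of the four sets $\{\pm x_1\ge0,\ \pm y_1\ge0\}$.
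\end{lemma}

\begin{proof}
Work in a ball on which $V^-$ and $W$ are $C^{M+1}$. Since $W$ vanishes on $\{x_1=0\}$, the tangential derivatives $\partial_{x'}^\beta V$ with $|\beta|\le M$ are Lipschitz. Let $u$ solve $\partial_su=\Delta u-Vu$. Take successive difference quotients in $s$ and $x'$, and apply the interior Schauder estimate with a H\"older right-hand side. This shows that $\partial_s^j\partial_{x'}^\beta u$ and $\partial_{x_1}\partial_s^j\partial_{x'}^\beta u$, for $|\beta|\le M$, are continuous and locally bounded by $C\sup|u|$.

On each side of the hyperplane, the identity $\partial_{x_1}^2u=\partial_su-\Delta_{x'}u+V^\pm u$ expresses every derivative of order at most $M$ through these. Apply this to both kernels in the numerator of \eqref{eq:k}, and integrate using Lemma~\ref{lem:domination}.
\end{proof}

\begin{lemma}\label{lem:jump}
Suppose that $k_\sigma(x,y)$ is $C^n$ near the origin and vanishes to order $n\ge2$ over a neighbourhood of $0$. Let $Q=Q_0$ be given by \eqref{eq:Q}. If $n$ is even, then $Q(e_1)=0$. If $n$ is odd, then $\nabla Q(e_1)$ is parallel to $e_1$.
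\end{lemma}

\begin{proof}
By Lemma~\ref{lem:piecewise}, $k_\sigma$ has four formal Taylor series $k^{\alpha\beta}(\tau,x,y)$ at the origin, where $\alpha,\beta\in\{+,-\}$ are the signs of $x_1$ and $y_1$. By \eqref{eq:pde},
\begin{equation}\label{eq:formal}
Pk^{\alpha\beta}+\big(V^\alpha(x)-V^\beta(y)\big)k^{\alpha\beta}=0.
\end{equation}
Since $k_\sigma$ is $C^1$ across both hyperplanes,
\[
D:=k^{+-}-k^{--}\ \text{ is divisible by }x_1^2,\qquad
E:=k^{++}-k^{+-}\ \text{ is divisible by }y_1^2.
\]
Let $J$ be the ideal generated by the coordinates of $x-y$. The hypothesis, used on each half of the diagonal, says that $k^{++}|_{\tau=0}$ and $k^{--}|_{\tau=0}$ lie in $J^n$. In particular,
\begin{equation}\label{eq:DE}
(D+E)|_{\tau=0}\in J^2.
\end{equation}
We compute the leading term of $D+E$. Give $\tau$ degree two and each space variable degree one, so that $P$ lowers the degree by two.

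\emph{Step 1: the leading term of $k^{--}$.}
We have $\Delta_x-\Delta_y=\langle\nabla_x+\nabla_y,\nabla_x-\nabla_y\rangle$, and $\nabla_x+\nabla_y$ preserves each $J^l$. Hence $\Delta_x-\Delta_y$ maps $J^l$ into $J^{l-1}$. By \eqref{eq:formal}, the coefficient of $\tau^j$ in $k^{--}$ lies in $J^{\max(n-j,0)}$. For $j\ge1$ it therefore contributes only terms of degree greater than $n$. It follows that
\[
k^{--}=Q(x-y)+\text{terms of degree greater than }n.
\]

\emph{Step 2: equations for the leading terms of $D$ and $E$.}
Subtracting instances of \eqref{eq:formal} gives
\begin{align*}
PD+\big(V^+(x)-V^-(y)\big)D&=-W(x)\,k^{--},\\
PE+\big(V^+(x)-V^+(y)\big)E&=W(y)\,k^{+-}.
\end{align*}
The operator $P$ is injective on series divisible by $x_1^2$. Indeed, if $x_1^lA$ is the term of lowest order in $x_1$, with $l\ge2$, then the image begins with $-l(l-1)x_1^{l-2}A$. The same holds for series divisible by $y_1^2$.

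A non-zero lowest homogeneous part of $D$ of degree less than $m+n+2$ would be annihilated by $P$, so there is none. Consequently $k^{+-}$ has the same part of degree at most $n$ as $k^{--}$, and the same argument applies to $E$. The parts $D_0$ and $E_0$ of degree $m+n+2$ are thus the unique solutions, divisible by $x_1^2$ and $y_1^2$ respectively, of
\begin{equation}\label{eq:leading}
PD_0=-\kappa\,x_1^m\,Q(x-y),\qquad PE_0=\kappa\,y_1^m\,Q(x-y).
\end{equation}

\emph{Step 3: solution.}
Put $v=x-y$. On functions of $(x_1,v)$, the operator $P$ acts as $-(\partial_{x_1}^2+2\partial_{x_1}\partial_{v_1})$. On functions of $(y_1,v)$, it acts as $\partial_{y_1}^2-2\partial_{y_1}\partial_{v_1}$. Therefore
\[
D_0=\kappa\,m!\sum_{l=0}^n\frac{(-2)^l\,x_1^{m+2+l}}{(m+2+l)!}\,\partial_1^lQ(v),\qquad
E_0=\kappa\,m!\sum_{l=0}^n\frac{2^l\,y_1^{m+2+l}}{(m+2+l)!}\,\partial_1^lQ(v),
\]
because both sums telescope when substituted into \eqref{eq:leading}.

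\emph{Step 4: conclusion.}
The ideal $J^2$ is homogeneous, so \eqref{eq:DE} gives $D_0+E_0\in J^2$. At $x=(\xi,v')$ and $y=(\xi,0)$, the terms with $l$ odd cancel, and
\[
D_0+E_0=2\kappa\,m!\sum_{l\text{ even}}\frac{2^l\,\xi^{m+2+l}}{(m+2+l)!}\,\partial_1^lQ(0,v').
\]
This polynomial has no term of degree zero or one in $v'$, while $\partial_1^lQ(0,v')$ is homogeneous of degree $n-l$. If $n$ is even, the term $l=n$ gives $n!\,Q(e_1)=0$. If $n$ is odd, the term $l=n-1$ gives
\[
0=\partial_1^{n-1}Q(0,v')=(n-1)!\sum_{i\ge2}v_i\,\partial_iQ(e_1)\qquad\text{for all }v'.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorems}

We prove a linear statement that is slightly stronger than Theorem~\ref{thm:bump}. Say that $U$ has property $(\mathrm L_\msb)$ if the following holds for all $0<t<T$: a sub-Gaussian signed measure $\sigma$ is zero as soon as $k_\sigma$ vanishes to order $2$ over some ball $\msb'\subset\msb$.

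\begin{proposition}\label{prop:linear}
The potential $U=U_0+\varepsilon h$ of Theorem~\ref{thm:bump} has property $(\mathrm L_\msb)$.
\end{proposition}

\begin{proof}
Let $k=k_\sigma$ vanish to order $2$ over $\msb'$, and set $\Omega_n=\msb'\setminus\bigcup_{j\le n}\Sigma_j$. The terms of \eqref{eq:bump} with $j>n$ form a series that converges in $C^{r+n}$. Hence $V$ is $C^{n+2}$ on $\Omega_n$, and $k$ is $C^n$ on $\Omega_n\times\Omega_n$. We show by induction that $k$ vanishes to order $n$ over $\Omega_n$ for every $n\ge2$. The case $n=2$ is the hypothesis.

Assume the claim for $n$. The polynomial $Q_z$ depends continuously on $z\in\Omega_n$. Take $j>n$ with $z_j\in\Omega_n$, and a point $z\in\Sigma_j\cap\Omega_n$ that lies on no other hyperplane $\Sigma_i$. Choose orthonormal coordinates in which $z=0$ and $\theta_j=e_1$, and put $m=r+j-2$. Near $0$,
\[
U=U^-+\varepsilon\,\frac{(x_1)_+^{m+2}}{(m+2)!},
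\]
where $U^-$ is smooth at $0$. Thus \eqref{eq:jumpV} holds with
\[
W=-\frac{\varepsilon\,x_1^m}{2\,m!}+\frac{\varepsilon\,x_1^{m+1}\,\partial_1U^-}{2\,(m+1)!}+\frac{\varepsilon^2x_1^{2m+2}}{4\,((m+1)!)^2},
\qquad\kappa=-\frac{\varepsilon}{2\,m!}\ne0.
\]
By Lemma~\ref{lem:jump}, the pair $(z,\theta)=(z,\theta_j)$ satisfies
\begin{equation}\label{eq:condition}
Q_z(\theta)=0\quad\text{if $n$ is even},\qquad \nabla Q_z(\theta)\in\R\theta\quad\text{if $n$ is odd}.
\end{equation}

Condition \eqref{eq:condition} defines a closed subset of $\Omega_n\times\mathbb S^{d-1}$. The other hyperplanes meet $\Sigma_j$ in a set of zero surface measure, so we can let $z\to z_j$ and obtain \eqref{eq:condition} at $(z_j,\theta_j)$. These pairs are dense, so \eqref{eq:condition} holds on all of $\Omega_n\times\mathbb S^{d-1}$.

If $n$ is even, this says that $Q_z=0$. If $n$ is odd, it says that $Q_z$ is constant on the sphere, which is connected because $d\ge2$. As $Q_z$ is odd, again $Q_z=0$. So $k$ vanishes to order $n+1$ over $\Omega_n\supset\Omega_{n+1}$, and the induction is complete.

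The set $\mathsf G=\bigcap_n\Omega_n$ is dense in $\msb'$. At each $z\in\mathsf G$, $V$ is smooth and $k(\cdot,z)$ is flat. Lemma~\ref{lem:flat} gives $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bump}]
We use only property $(\mathrm L_\msb)$.

(i) Adding the two drifts gives $\nabla\log p^\pi_t=\nabla\log p^{\hat\pi}_t$ on $\msb'$, so $p^\pi_t=c\,p^{\hat\pi}_t$ there for some $c>0$. By \eqref{eq:data}, $k_{\pi-c\hat\pi}$ vanishes to order $2$ over $\msb'$. Hence $\pi=c\hat\pi$, and $c=1$ because both are probability measures.

(ii) Take $t=T/2$ and $\sigma=\pi+\pi^\top-\hat\pi-\hat\pi^\top$. Then $k_\sigma$ is symmetric, and $k_\sigma(z,z)=0$ on $\msb'$. The vectors $\nabla_xk_\sigma(z,z)$ and $\nabla_yk_\sigma(z,z)$ are equal and have sum zero. So $k_\sigma$ vanishes to order $2$ over $\msb'$, and $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
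Let $\mathcal X^4$ be the Banach space of $C^4$ functions that vanish outside $\msb$. Take an integer $N$, a function $\varphi$ from a fixed countable dense subset of $C_0(\R^{2d})$, and a ball $\msb'$ with rational centre and radius whose closure lies in $\msb$. Let $\mathcal F\subset\mathcal X^4$ be the set of those $w$ for which there exist $t,T,\sigma$ such that
\begin{equation}\label{eq:bad}
t,\ T-t\in[1/N,N],\qquad\int e^{(|a|^2+|b|^2)/N}\,\rmd|\sigma|\le N,\qquad\int\varphi\,\rmd\sigma=1,
\end{equation}
and such that $k_\sigma$, built from $U_0+w$, vanishes to order $2$ over $\msb'$. Every $w\in\mathcal X$ for which $U_0+w$ fails $(\mathrm L_\msb)$ belongs to one of these countably many sets. By Baire's theorem, it suffices to show that $\mathcal F\cap\mathcal X$ is closed and has empty interior in $\mathcal X$.

\emph{The set $\mathcal F$ is closed in $\mathcal X^4$.}
Let $w_i\in\mathcal F$ converge to $w$, with associated data $(t_i,T_i,\sigma_i)$ and functions $k_i$. By tightness, we may assume that $t_i$, $T_i$ and the positive and negative parts of $\sigma_i$ converge, the measures weakly. The limit $(t,T,\sigma)$ satisfies \eqref{eq:bad}.

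The potentials $V_i$ converge uniformly to $V$, and they are locally bounded in $C^2$. By \eqref{eq:fk}, the ratio of the corresponding heat kernels tends to $1$ uniformly for bounded times. So the integrands in \eqref{eq:k} converge locally uniformly in $(a,b)$. By Lemma~\ref{lem:domination} they are bounded by $Ce^{(|a|^2+|b|^2)/(2N)}$, so they are uniformly integrable. Hence $k_i\to k_\sigma$ pointwise. The Schauder estimates bound the $k_i$ locally in $C^2$, so their gradients converge too. Thus $w\in\mathcal F$.

\emph{The set $\mathcal F\cap\mathcal X$ has empty interior.}
Suppose that $w$ is an interior point. Then there are $r\ge4$ and $\rho>0$ such that $w+w'\in\mathcal F$ for all $w'\in\mathcal X$ with $\|w'\|_{C^r}<\rho$. Build the function $h$ of \eqref{eq:bump} from this $r$ and the ball $\msb'$, with $\chi$ supported in $\msb$. Choose $\varepsilon\ne0$ such that $\|\varepsilon h\|_{C^r}<\rho$.

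Fine mollifications of $\varepsilon h$ lie in $\mathcal X$ and converge to $\varepsilon h$ in $C^r$. By closedness, $w+\varepsilon h\in\mathcal F$. This contradicts Proposition~\ref{prop:linear}, applied to the smooth potential $U_0+w$ and the ball $\msb'$.
\end{proof}

\subsection{Quadratic and One-Dimensional References}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
Write $\circ$ for the coordinatewise product. The interpolant is $Y_t=\alpha(t)\circ Y_0+\beta(t)\circ Y_T+Z_t$, where $Z_t$ is Gaussian and independent of the endpoints, and
\[
\alpha_i(t)=\frac{\sinh\omega_i(T-t)}{\sinh\omega_iT},\qquad\beta_i(t)=\frac{\sinh\omega_it}{\sinh\omega_iT}.
\]
When $\omega_i=0$ these are read as $1-t/T$ and $t/T$. The ratio $\rho_i=\beta_i/\alpha_i$ is a non-constant M\"obius function of $e^{2\omega_it}$ if $\omega_i>0$, and of $t$ if $\omega_i=0$. Distinct functions of the form $t^le^{ct}$ are linearly independent on every interval. So $\rho_1,\dots,\rho_d$ are algebraically independent exactly when the $\omega_i$ are non-resonant.

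For sub-Gaussian $\sigma$, the transform $L_\sigma(\xi,\zeta)=\int e^{\langle\xi,a\rangle+\langle\zeta,b\rangle}\rmd\sigma$ is entire.

(i) Suppose that $\pi$ and $\hat\pi$ give the same densities on $I$, and let $\sigma=\pi-\hat\pi$. Dividing by the transform of $Z_t$ gives $L_\sigma(\xi,\rho(t)\circ\xi)=0$ for all $\xi$ and all $t\in I$. For a multi-index $n$, the coefficient of $\xi^n$ is
\[
\sum_{l\le n}\frac{\rho(t)^l}{l!\,(n-l)!}\int a^{n-l}b^l\,\rmd\sigma=0.
\]
By algebraic independence, all moments of $\sigma$ vanish. Hence $L_\sigma=0$ and $\sigma=0$.

(ii) Let $N\neq0$ be a real polynomial with $N(\rho(t))=0$ for all $t$. For $M$ large,
\[
S(\xi,\zeta)=(\xi_1\cdots\xi_d)^M\,N(\zeta_1/\xi_1,\dots,\zeta_d/\xi_d)
\]
is a non-zero polynomial that vanishes at every point $(\alpha(t)\circ\xi,\beta(t)\circ\xi)$. For a smooth function $\varphi$ with compact support in the given ball, let $\sigma$ have density $\partial_{a_1}\partial_{b_1}S(-\partial_a,-\partial_b)^2\varphi$. Then $L_\sigma=\xi_1\zeta_1S^2L_\varphi$. In particular, both marginals of $\sigma$ vanish, and $\varphi\mapsto\sigma$ is injective. When $\varphi$ is small in a sufficiently high $C^l$ norm, $\hat\pi=\pi+\sigma$ belongs to $\Pi(\mu,\nu)$ and has bounded density with respect to $\pi$.

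Both $L_\sigma$ and $\nabla_\zeta L_\sigma$ vanish at the points $(\alpha(t)\circ\xi,\beta(t)\circ\xi)$. So $\sigma$ and each $b_i\sigma$ have zero image under $(a,b)\mapsto\alpha(t)\circ a+\beta(t)\circ b$. It follows that $\pi$ and $\hat\pi$ give the same $p_t$ and the same $\E[Y_T\mid Y_t=z]$. The drift $f_t(z)$ is a linear function of $z$ and of this conditional expectation. Hence $\PP^{\hat\pi}=\PP^\pi$.

Finally, for arbitrary frequencies and a fixed time $t_0$, the same construction with $N(\rho)=\rho_1-\rho_1(t_0)$ leaves $p_{t_0}$, $f_{t_0}$ and $g_{t_0}$ unchanged. This proves Remark~\ref{rem:onetime}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Suppose that $\pi$ and $\hat\pi$ give the same densities on $I$. Fix $t\in I$ and let $k=k_{\pi-\hat\pi}$. We show by induction that $k(\tau,\cdot,\cdot)$ vanishes to every order $n\ge1$ over $\R$ whenever $t+\tau\in I$. The case $n=1$ is the hypothesis.

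Assume the claim for $n$, and put $M(\tau,z)=\partial_x^nk(\tau,z,z)$. In the coordinates $z=y$ and $v=x-y$, equation \eqref{eq:pde} reads
\[
\partial_\tau k=(2\partial_z\partial_v-\partial_z^2)k-\big(V(z+v)-V(z)\big)k.
\]
Since $k=Mv^n/n!+O(v^{n+1})$, the coefficient of $v^{n-1}$ gives $\partial_zM=0$.

It remains to show that $M(\tau,\cdot)$ is integrable. All derivatives of $V$ grow at most polynomially. So differentiating \eqref{eq:fk} $n$ times in the final point inserts into the expectation a factor bounded by $C(1+\|\omega\|_\infty)^L$, for some $L$. Let $\E^{a,b}$ denote expectation under the bridge of $\mathrm R^U$. For $s=t+\tau$ and every $p\ge1$, Jensen's inequality and \eqref{eq:bridge} give
\[
\int\frac{|\partial_z^nq_s(a,z)|\,q_{T-s}(z,b)}{q_T(a,b)}\,\rmd z
\le C\,\E^{a,b}\big[(1+\|Y\|_\infty)^L\big]
\le C_p\,(1+|a|+|b|)^L\,e^{C(a^2+b^2)/p}.
\]
For $p$ large, the right-hand side is integrable against $\pi+\hat\pi$. Thus $M(\tau,\cdot)$ is constant and integrable, hence zero. This completes the induction, and Lemma~\ref{lem:flat} gives $\pi=\hat\pi$.
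\end{proof}

\subsection{Application to Iterative Markovian Fitting}

We use the following standard consequence of Girsanov's theorem. On $[\delta,T-\delta]$, let $\mathbb Q$ be the law of an It\^o process with noise $\sqrt2\,\rmd B$ and drift $\beta$ in its own filtration. Let $\mathbb M$ be the law of a diffusion with the same noise and a locally Lipschitz drift $f$. Then, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:girsanov}
\KL(\mathbb Q|\mathbb M)=\KL(\mathbb Q_\delta|\mathbb M_\delta)+\frac14\,\E_{\mathbb Q}\int_\delta^{T-\delta}|\beta_t-f_t(X_t)|^2\,\rmd t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:imf}]
(i) Otherwise there are couplings with $\mathcal W_2(\pi_i,\hat\pi_i)\ge\rho$ and $\KL(\PP^{\pi_i}|\PP^{\hat\pi_i})\to0$. Since $\Pi(\mu,\nu)$ is $\mathcal W_2$-compact, we may assume that they converge to couplings $\pi\ne\hat\pi$. All elements of $\Pi(\mu,\nu)$ satisfy a common sub-Gaussian bound. By Lemma~\ref{lem:domination}, the Schauder estimates and \eqref{eq:data}, the densities and drifts converge pointwise. Pinsker's inequality, \eqref{eq:girsanov} and Fatou's lemma then give $p^\pi=p^{\hat\pi}$ and $f^\pi=f^{\hat\pi}$. Hence $\PP^\pi=\PP^{\hat\pi}$, which is impossible for a lossless $U$.

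(ii) Let $\pi\in\Pi(\mu,\nu)$ satisfy $\KL(\pi|\pi^\star)<\infty$, and let $\mathbb Q$ be the law of its interpolant. We need the Pythagorean identity of \cite[Lemma 6]{SDCD23},
\begin{equation}\label{eq:pythagoras}
\KL(\pi|\pi^\star)=\KL(\mathbb Q|\PP^\star)=\KL(\mathbb Q|\PP^\pi)+\KL(\PP^\pi|\PP^\star),
\end{equation}
and we check that it holds here. The first equality holds because $\mathbb Q$ and $\PP^\star$ have the same bridges. On $[\delta,T-\delta]$, the drift $\beta$ of $Y$ satisfies $\E[\beta_t\mid Y_t]=f^\pi_t(Y_t)$, so
\[
\E|\beta_t-f^{\pi^\star}_t(Y_t)|^2=\E|\beta_t-f^\pi_t(Y_t)|^2+\E|f^\pi_t(Y_t)-f^{\pi^\star}_t(Y_t)|^2.
\]
The laws $\mathbb Q$ and $\PP^\pi$ have the same marginals, so \eqref{eq:girsanov} gives the second equality on $[\delta,T-\delta]$. As $\delta\to0$, each of the three entropies increases to its value on $[0,T]$.

Let $\pi'$ be the endpoint law of $\PP^\pi$. By \eqref{eq:pythagoras} and data processing,
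\[
\KL(\pi'|\pi^\star)\le\KL(\PP^\pi|\PP^\star)\le\KL(\pi|\pi^\star)-\KL(\pi|\pi').
\]
Thus every iterate has finite entropy relative to $\pi^\star$. Moreover, if $\pi'=\pi^\star$, the right-hand side is zero. Then $\PP^\pi=\PP^\star$, and so $\pi=\pi^\star$ because $U$ is lossless. By backward induction, $\pi^{(n)}=\pi^\star$ forces $\pi^{(0)}=\pi^\star$.

(iii) Here $\pi^\star$ has a density of the form $F(a)G(b)e^{\langle a,Ab\rangle}$ for some matrix $A$. The density of $\mu$ equals $F(a)\int G(b)e^{\langle a,Ab\rangle}\rmd b$ almost everywhere. This integral is a positive convex function of $a$ and is finite almost everywhere, so it is finite and continuous everywhere. Hence $F$ has a positive continuous version, and by symmetry so does $G$.

Proposition~\ref{prop:quadratic}(ii) therefore applies to $\pi^\star$. Each coupling $\pi^{(0)}$ that it provides satisfies $\PP^{\pi^{(0)}}=\PP^\star$, and hence $\pi^{(1)}=\pi^\star$.
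\end{proof}

\end{document}
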